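# Polynomial Overparameterization Is Necessary and Sufficient for Analytic Adaptive Observers of Single-Output Bilinear Systems under Finite Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimal, structurally identifiable single-output bilinear systems whose matrices are polynomials in unknown physical parameters. Experiments are noise-free and end with the system at rest. We determine when a finite-dimensional observer with real-analytic dynamics can identify the parameters from such an experiment. The criterion is overparameterizability: the existence of a polynomial function of parameters and states that contains a nonzero multiple of the state and obeys a parameter-free linear equation with measured coefficients. It is proved that: (*i*) if the criterion holds, a parameter estimation-based observer recovers the parameters and the physical initial state exactly in a Baire-generic experiment; (*ii*) otherwise, every analytic observer, of any order, fails to identify each parameter in a generic experiment, although the data determine all of them; (*iii*) for second-order and for fully actuated systems, the criterion is equivalent to a parameter-dependent Luenberger equation. A mass with a semi-active damper already falls under (*ii*).

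## I. Introduction

The classical adaptive observers [3]–[5] have two limitations:

- **D1)** parameter convergence relies on persistent excitation;
- **D2)** the model must first be rewritten so that no unknown parameter multiplies an unmeasured state.

Glushchenko and Lastochkin [1], [2] addressed both for linear time-invariant systems with polynomial parameterization. They reconstruct the physical states under finite excitation. Internally, however, their observers still pass through the observer canonical form, which supplies an overparameterized linear regression. This form always exists for an observable time-invariant system. It may be lost once a measured signal, such as a flow rate or a damper command, enters the state matrix. This study asks whether the regression is merely a convenient design step, or whether convergence under finite excitation is impossible without one.

The related results give constructions and sufficient conditions. Generalized parameter estimation-based observers [6] apply to state-affine systems, for which observability is enough [7]. In [8] such observers are constructed for general nonlinear systems, with a transformation that depends on the input signal. In [9] the regressor may contain unmeasured states, but only ultimate boundedness is obtained unless the stored data have zero residual. Globally identifiable polynomial models can be rearranged into regressions that contain derivatives of the signals [10], and the removal of derivatives is studied in [11]. The criteria in [5], [12] concern the existence of particular transformations, and so do not rule out observers of another structure. An analogue of our negative result is the nonexistence of finite-dimensional filters for the cubic sensor [13].

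For minimal, identifiable single-output bilinear systems and experiments that end at rest, the features of the present result are as follows:

- **F1)** one algebraic condition is necessary and sufficient for an analytic observer that identifies the parameters to exist, for every system order and every polynomial parameterization;
- **F2)** necessity covers all finite-dimensional observers with analytic, possibly time-varying, dynamics and an arbitrary Borel output map, and assumes no rate of convergence;
- **F3)** there is no intermediate case: either an observer of the type [6] succeeds generically, or all analytic observers fail generically;
- **F4)** for second-order and for fully actuated systems, the condition is the one in **D2**, provided that the transformation may increase the dimension.

The observer in the positive part adapts [6]. The main contribution is the converse. Its proof borrows Chen's iterated integrals [14], the Carleman form of Volterra series [15], and the idea that an irregular signal determines its coefficients uniquely [16].

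Section II states the problem, Section III gives the results, Section IV contains examples, and Section V concludes. All proofs are in the Supplementary Material that follows.

**Notation and Definitions.** A set is *meager* if it is a countable union of nowhere dense sets, and *residual* if its complement is meager. A *generic* property holds on a residual set. A *proper algebraic set* is the zero set of a nonzero polynomial. Dimensions are over $\mathbb R$ unless stated otherwise. A time $t_e>0$ is fixed throughout.

**Definition 1.** *A continuous signal $w:[0,t_e]\to\mathbb R^k$ is rough if, on every subinterval, an identity $f_0+\sum_{j=1}^k w_jf_j\equiv0$ with Lipschitz functions $f_j$ implies $f_0\equiv\dots\equiv f_k\equiv0$.*

## II. Problem Statement

The following systems are considered:

$$
\dot x=\sum_{j=0}^m w_jA_j(\theta)x+B(\theta)u,\qquad y=C^{\rm T}(\theta)x,\qquad w_0\equiv1. \tag{1}
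$$

Here $x\in\mathbb R^n$ is the physical state, with unknown initial value $x_0$. The signals $w=(w_1,\dots,w_m)$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R$ are measured. The matrices $A_j,B,C$ are known polynomials in the unknown $\theta\in D_\theta$, where $D_\theta\subset\mathbb R^{n_\theta}$, $n_\theta\ge1$, is nonempty, open and semialgebraic. The case $m=0$ is the setting of [1] without the disturbance.

For a possibly empty word $J=j_1\dots j_l$, write $A_J=A_{j_1}\cdots A_{j_l}$.

**Assumption 1** (minimality). *For each $\theta\in D_\theta$, the columns of the matrices $A_JB$ span $\mathbb R^n$, and so do the vectors $A_J^{\rm T}C$.*

**Assumption 2** (structural identifiability). *The rows $C^{\rm T}A_JB$ determine $\theta\in D_\theta$.*

No regressor is given in advance, so finite excitation has to be expressed through the data. An *experiment* is a point

$$
(\theta,w,u)\in\mathcal E:=D_\theta\times C([0,t_e],\mathbb R^m)\times C([0,t_e],\mathbb R^{n_u}).
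$$

Its trajectory is the solution of (1) with $x(t_e)=0$. For $t>t_e$ we set $u=0$ and $w=w(t_e)$, so the system stays at rest. The *record* of the experiment is $r=(u,y)$ on $[0,t_e]$. The experiment is *informative* if no other pair $(\theta',x_0')\in D_\theta\times\mathbb R^n$ produces the same $y$ from $(w,u)$ on $[0,t_e]$.

An *observer* is a finite-dimensional system

$$
\dot z=f(t,w,z,u,y),\quad z(0)=z_0,\qquad (\hat\theta,\hat x)=h(t,w,z,u,y), \tag{2}
$$

where $z$ ranges over an open set, $h$ is Borel, and the solution exists for all $t\ge0$ in every experiment. The observer is *analytic* if $f$ is real analytic, or is switched between real-analytic mappings at finitely many prescribed instants. *Smooth* observers are defined in the same way with $C^\infty$ mappings. The linear filters, regressor extension and mixing, and gradient laws of [1], with constant gains, form an analytic observer.

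The goal is to find all systems (1) for which some analytic observer ensures

$$
\lim_{t\to\infty}\hat\theta(t)=\theta \tag{3}
$$

on a non-meager set of experiments.

## III. Main Result

The first lemma shows that a generic experiment is informative. Hence a generic failure of (3) cannot be attributed to the data.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Then:*

*a) rough signals are residual in $C([0,t_e],\mathbb R^k)$;*

*b) if $w$ is rough, (1) is controllable by $u$ on every subinterval;*

*c) if $(w,u)$ is rough, two solutions of (1) with these inputs and the same output on a subinterval have the same parameters and states.*

### A. Overparameterization

Put $v=(v_0,\dots,v_{m+n_u})=(1,w,u)$. Let $\partial_b$ be the derivative in $x$ along a vector $b$, and let $B_i$ be the columns of $B$. On the polynomial ring $\mathbb R[\theta,x]$ define

$$
L_jS=\nabla_xS\cdot A_jx\quad(0\le j\le m),\qquad L_{m+i}S=\partial_{B_i}S\quad(1\le i\le n_u).
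$$

Then $\dot S=\sum_kv_kL_kS$ along (1). We also regard $y=C^{\rm T}x$ as an element of this ring.

**Definition 2.** *System (1) is overparameterizable if there are a polynomial mapping*

$$
T(\theta,x)={\rm col}\{\mathcal M,\ \mathcal My,\ \mathcal Mx,\ T_*\},\qquad \mathcal M\in\mathbb R[\theta,x]\setminus\{0\},
$$

*and polynomial matrices $F_k(y)$, whose coefficients do not depend on $\theta$, such that $L_kT=F_k(y)T$ for all $k$.*

In this case $\xi=T(\theta,x)$ satisfies

$$
\dot\xi=F(v,y)\xi,\qquad \xi_2=y\xi_1,\qquad F(v,y):=\sum\nolimits_kv_kF_k(y). \tag{4}
$$

To study this property, write $W[y]=\sum_{\beta\ge0}y^\beta W$ for a subspace $W\subset\mathbb R[\theta,x]$. Call $W$ *admissible* if it is finite-dimensional and $L_kW\subset W[y]$ for all $k$. Let $\mathcal K$ be the union of all admissible subspaces. Its elements can be propagated from their initial values by a filter that does not know $\theta$.

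**Lemma 2.** *The set $\mathcal K$ is an algebra that contains $\mathbb R[\theta]$, is graded by the degree in $x$, and satisfies $L_k\mathcal K\subset\mathcal K[y]$. For every finite-dimensional $W$,*

$$
L_kW\subset W+\mathcal K[y]\ \text{ for all }k\quad\Longrightarrow\quad W\subset\mathcal K. \tag{5}
$$

*Under Assumption 1, system (1) is overparameterizable if and only if $y$ is algebraic over $\mathcal K$.*

The next statement gives more explicit tests.

**Proposition.** *Let Assumption 1 hold.*

*a) Suppose that there are constant matrices $\Lambda_j$ and polynomial matrices $\Gamma,K_j$, with $\Gamma$ of generic rank $n$, such that*

$$
\Gamma(\theta)A_j(\theta)=\Lambda_j\Gamma(\theta)+K_j(\theta)C^{\rm T}(\theta),\qquad 0\le j\le m. \tag{6}
$$

*Then (1) is overparameterizable with $\mathcal M=\det(\Gamma^{\rm T}\Gamma)$, which does not depend on $x$. If $n=2$, or if $B$ has generic rank $n$ (full actuation), every overparameterizable system admits such a solution of (6).*

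*b) Let $n=2$, $m=1$ and $y=x_1$. Let ${\rm col}\{c_j,a_j\}$ be the second column of $A_j$, and put $\sigma=c_1a_0-c_0a_1$. Then (1) is overparameterizable if and only if*

$$
H(\sigma(\theta),c_0(\theta),c_1(\theta))\equiv0 \tag{7}
$$

*for some real homogeneous polynomial $H$ with $H(1,0,0)=1$.*

*c) Suppose that $A_0$, $C$ and $A_1+\theta_1I_n$ do not depend on $\theta_1$, and that $C^{\rm T}A_0$ and $C^{\rm T}$ are linearly independent for some $\theta$. Then (1) is not overparameterizable, whatever $B$ is.*

The Luenberger equation (6) says that, in the variables $\Gamma x$, the parameters multiply measured signals only. The matrix $\Gamma$ may have more than $n$ rows. For $m=0$, the transformation to the observer canonical form solves (6) once its denominators are cleared.

### B. Absence of regression equations

Iterated integrals of a bounded signal $r=(u,y)$ are the functionals

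$$
\int_{0<s_1<\dots<s_l<t_e}\ \prod_{i=1}^l\mu_i(s_i)\,r(s_i)^{\alpha_i}\,ds_1\cdots ds_l, \tag{8}
$$

with kernels $\mu_i$ and nonzero multi-indices $\alpha_i$. The *degree* of (8) is $\sum_i|\alpha_i|$, and $l=0$ gives the constant $1$.

The following lemma is the central step. It says that, without overparameterization, the records obey no identity that arbitrary signals do not obey.

**Lemma 3.** *Let Assumption 1 hold, and let (1) not be overparameterizable. Fix a rough $w$ and a countable set of piecewise continuous kernels. Then the following holds for all $\theta\in D_\theta$ outside a countable union of proper algebraic sets. If a finite linear combination of the integrals (8) vanishes on the records of all experiments with these $\theta$ and $w$, then it vanishes on every bounded signal $r$.*

The coefficients of the combination may depend on $\theta$ arbitrarily. The kernels may not, because the observer generates them.

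### C. Adaptive observer design and its limits

For an overparameterizable system we follow [6] and introduce the filters

$$
\dot\Phi=F(v,y)\Phi,\quad\Phi(0)=I,\qquad \dot G=\varphi\varphi^{\rm T},\quad G(0)=0, \tag{9}
$$

where $\varphi=\Phi^{\rm T}(e_2-ye_1)$ and $e_i$ are the unit vectors. By (4), the regression $\varphi^{\rm T}(t)T(\theta,x_0)=0$ holds.

Let $(\hat\theta,\hat x_0)\in D_\theta\times\mathbb R^n$ be the solution of

$$
G\,T(\hat\theta,\hat x_0)=0,\qquad\mathcal M(\hat\theta,\hat x_0)\ne0 \tag{10}
$$

if there is exactly one, and a fixed point otherwise. The state estimate is

$$
\hat\xi=\Phi\,T(\hat\theta,\hat x_0),\qquad \hat x={\rm col}\{\hat\xi_3,\dots,\hat\xi_{n+2}\}/\hat\xi_1, \tag{11}
$$

with $\hat x=0$ if $\hat\xi_1=0$. This observer has polynomial dynamics and a semialgebraic output map.

**Theorem.** *Let Assumptions 1 and 2 hold. An analytic observer that achieves (3) on a non-meager subset of $\mathcal E$ exists if and only if (1) is overparameterizable. More precisely:*

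*1) Let (1) be overparameterizable. On a residual subset of $\mathcal E$, the observer (9)–(11) gives $(\hat\theta,\hat x_0)=(\theta,x_0)$ for all $t>0$, and $\hat x(t)=x(t)$ at all $t>0$ with $\mathcal M(\theta,x(t))\ne0$. If $\mathcal M$ does not depend on $x$, then $\hat\theta=\theta$ and $\hat x=x$ for all $t\ge t_e$ in every informative experiment with $\mathcal M(\theta)\ne0$.*

*2) Let (1) not be overparameterizable. For every analytic observer there is an open dense set $\mathcal O\subset\mathcal E$ with the following property. For $(\theta,w,u)\in\mathcal O$ and every $\theta'$ near $\theta$, some experiment $(\theta',w,u')$ produces the same $z(t)$ for all $t\ge t_e$. The difference $u'-u$ is $C^\infty$ and tends to zero as $\theta'\to\theta$. Moreover, for every nonconstant polynomial $g$, the experiments with $g(\hat\theta(t))\to g(\theta)$ form a meager set.*

*3) Let (1) not be overparameterizable. Fix a smooth observer, a rough $w$ and an integer $N\ge1$. For $(\theta,u)$ in an open dense set and every $\theta'$ near $\theta$, there is $u'$ such that the values of $z(t_e)$ in the experiments $(\theta,w,\varepsilon u)$ and $(\theta',w,\varepsilon u')$ differ by $O(\varepsilon^N)$ as $\varepsilon\to0$.*

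**Remark 1.** In statement 2, roughness is only a tool of the proof. Since $\mathcal O$ is open and dense, it contains a dense set of experiments with $C^\infty$ signals on $[0,t_e]$.

**Remark 2.** Statement 3 is weaker than statement 2. It does not exclude smooth observers. It shows that the separation of their states for different parameters cannot be bounded below by any power of the signal amplitude.

## IV. Examples

**Semi-active damper.** Let $w$ be the damper command, $u$ the applied force and $y$ the position:

$$
\dot y=\eta,\qquad\dot\eta=-y-\theta w\eta+u. \tag{12}
$$

Assumptions 1 and 2 hold, the system is observable for every $w$, and every record with $w\dot y\not\equiv0$ determines $\theta$. However, $(\sigma,c_0,c_1)=(\theta,1,0)$, and $H(\theta,1,0)$ is monic in $\theta$, so (7) fails. No analytic observer identifies $\theta$ on a non-meager set of experiments.

**An additional product that restores solvability.** Replace the first equation of (12) by $\dot y=(1+\theta^3w)\eta$. Now $(\sigma,c_0,c_1)=(\theta,1,\theta^3)$, and (7) holds with $H=\sigma^3-c_0^2c_1$. Indeed, $\chi={\rm col}\{\eta,\ \theta\eta,\ \theta^2\eta+y\}$ satisfies

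$$
\begin{aligned}
\dot\chi_1&=-w\chi_2+(u-y),\\
\dot\chi_2&=-w(\chi_3-y)+\theta(u-y),\\
\dot\chi_3&=\chi_1+\theta^2(u-y).
\end{aligned}
$$

The matrix $\Gamma$ has rank two for all $\theta$. Thus $\theta$ and $x$ are recovered exactly in every informative experiment.

The third coordinate is needed. A solution of (6) with two rows would give a quadratic $H$ (see S6), and the term $\theta^2$ in $H(\theta,1,\theta^3)$ could not cancel.

**Stirred tank.** Consider a linear reaction network with measured flow rate $w$ and unknown volume $1/\theta$:

$$
\dot x=(A_0-\theta wI_n)x+Bu,\qquad y=C^{\rm T}x.
$$

Let $(A_0,B,C)$ be known and minimal, with $n\ge2$. Assumptions 1 and 2 hold. By part c) of the Proposition, statement 2 of the Theorem applies to every such network.

## V. Conclusion

For minimal, identifiable single-output bilinear systems and experiments that end at rest, an analytic observer identifies the parameters generically exactly when a polynomial overparameterization exists. In this setting, wherever some analytic observer succeeds, a regression-based one succeeds as well. For second-order and fully actuated systems, an analytic observer can therefore overcome **D1** only if **D2** is met in the form (6).

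The converse does not cover sliding-mode differentiators, sampled data or delays. No robustness to noise is claimed for (9)–(11). We have not determined whether (6) is necessary for every $B$ when $n\ge3$.

## Supplementary Material

### S1. Proof of Lemma 1

a) Suppose that $\sum_{j\ge0}w_jf_j\equiv0$ on an interval, with $w_0=1$, and that not all $f_j$ vanish at an interior point $t_0$. Then $c=(f_1,\dots,f_k)(t_0)\ne0$, and

$$
c^{\rm T}(w(t)-w(t_0))=\sum\nolimits_{j\ge0}w_j(t)\,(f_j(t_0)-f_j(t))=O(|t-t_0|).
$$

So every non-rough signal lies in one of the sets $X_N$, $N\in\mathbb N$, defined by the following condition: for some $t_0$ and some unit vector $c$, one has $|c^{\rm T}(w(t)-w(t_0))|\le N|t-t_0|$ for all $t$. These sets are closed by compactness.

As in Banach's classical argument, they have empty interior. Indeed, add $\varepsilon(\sin\nu t,\dots,\sin k\nu t)$ to a Lipschitz signal. Over any period $2\pi/\nu$, each unit combination of the added components oscillates by at least a fixed multiple of $\varepsilon$. For large $\nu$ the sum therefore lies outside $X_N$.

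b) Otherwise, on some interval there is a nonzero row $p$ with $\dot p=-p\sum_jw_jA_j$ and $pB\equiv0$. If $pA_JB\equiv0$, then differentiation and roughness give $pA_jA_JB\equiv0$ for all $j$. By induction and Assumption 1, $p=0$, a contradiction.

c) Mark the second solution by primes and put $g_J=C^{\rm T}A_Jx-C'^{\rm T}A_J'x'$. If $g_J\equiv0$, then

$$
\sum\nolimits_jw_jg_{Jj}+(C^{\rm T}A_JB-C'^{\rm T}A_J'B')u\equiv0 .
$$

By roughness, all coefficients vanish. Induction from the empty word and Assumption 2 give $\theta'=\theta$. Assumption 1 then gives $x'=x$. ∎

### S2. Proof of Lemma 2

Sums of admissible subspaces are admissible, and so are their products, by the Leibniz rule. Each line in $\mathbb R[\theta]$ is admissible. The operators $L_k$ and multiplication by $y$ are homogeneous in $x$, so the homogeneous components of an admissible subspace span an admissible subspace. This proves the first sentence.

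The hypothesis of (5) involves only finitely many elements of $\mathcal K$. They lie in one admissible $W'$, and then $W+W'$ is admissible.

If (1) is overparameterizable, the entries of $T$ span an admissible subspace. Hence $\mathcal M,\mathcal My\in\mathcal K$, and $y$ is algebraic over $\mathcal K$.

Conversely, let $R\in\mathcal K[Y]$ be a nonzero polynomial of least degree with $R(y)=0$. Then $p=R'(y)\ne0$. Applying $L_k$ to $R(y)=0$ gives $pL_ky\in\mathcal K[y]$.

The element $p$ is nonzero and algebraic, so it satisfies an equation over $\mathcal K$ with a nonzero constant term $N$. Then $N\in p\mathcal K[y]$, and

$$
L_k(Ny)=yL_kN+NL_ky\in\mathcal K[y].
$$

By (5), $Ny\in\mathcal K$.

The ring $\mathcal K[1/N]$ thus contains $y$ and is stable under all $L_k$. It therefore contains every $C^{\rm T}A_Jx$. By Assumption 1 and Cramer's rule, it contains $\delta x_1,\dots,\delta x_n$ for some nonzero $\delta\in\mathbb R[\theta]$.

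For large $l$ and $\mathcal M=\delta N^l$, the polynomials $\mathcal M,\mathcal My,\mathcal Mx_i$ lie in one admissible subspace. Take a basis of that subspace as $T_*$. ∎

### S3. An auxiliary lemma

For a subspace $W\subset\mathbb R[\theta,x]$, let $W(\theta)\subset\mathbb R[x]$ be its image under substitution of a value of $\theta$. For a space $V$ of functions of time, $V\otimes W(\theta)$ consists of the finite sums $\sum_if_i(t)S_i(x)$ with $f_i\in V$ and $S_i\in W(\theta)$.

**Lemma S.** *Let Assumption 1 hold. Fix a rough $w$, a compact interval $I\subset[0,t_e]$, an integer $d\ge1$, and finite-dimensional spaces $V\subset C(I)$ and $W\subset\mathcal K[y]$. There are finite-dimensional spaces $V'\subset C^1(I)$ and $W'\subset\mathcal K$, and a proper algebraic set $\Sigma$, with the following property.*

*Let $\theta\in D_\theta\setminus\Sigma$, and let $S(t,x)$ be a form of degree $d$ in $x$ with $C^1$ coefficients. If*

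$$
\partial_tS+\sum_{j=0}^mw_jL_jS=g_0,\qquad L_kS=g_k\quad(k>m), \tag{13}
$$

*with $g_0,g_k\in V\otimes W(\theta)$, then $S\in V'\otimes W'(\theta)$.*

*Proof.* **Step 1: the coefficients of $S$ lie in a space independent of $\theta$.** We construct finite-dimensional spaces $U_l\subset C^1(I)$ that contain the coefficients of $\partial_bS$ for every column $b$ of $A_JB$ with $|J|\le l$. By (13), we can take $U_0=V\cap C^1(I)$.

Since $\partial_bL_j=L_j\partial_b+\partial_{A_jb}$, we have

$$
\sum\nolimits_jw_j\,\partial_{A_jb}S=\partial_bg_0-\partial_t\partial_bS-\sum\nolimits_jw_jL_j\partial_bS .
$$

The coefficients on the right lie in the finite-dimensional space $V+\dot U_l+\sum_jw_jU_l$. By roughness, the map $(f_0,\dots,f_m)\mapsto\sum_jw_jf_j$ is injective on $C^1(I)^{m+1}$. So the preimage of that space is finite-dimensional. Let $U_{l+1}$ be spanned by $U_l$ and the components of this preimage.

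By Assumption 1, the columns with $|J|\le n-1$ span $\mathbb R^n$. Hence all first derivatives of $S$, and so $S$ itself, have coefficients in $V':=U_{n-1}$.

**Step 2: polynomial dependence on $\theta$.** Regard (13) as a system for a form $S$ with coefficients in $V'$ and for elements $g_0,g_k\in V\otimes W$. It is a finite homogeneous linear system whose matrix is polynomial in $\theta$.

Choose a polynomial basis of its kernel over $\mathbb R(\theta)$. Outside a proper algebraic set $\Sigma$, this basis specializes to a basis of the kernel. It remains to show that each basis solution $S(t,\theta,x)$ takes values in $\mathcal K$.

**Step 3: removal of time.** Let $W_S\subset\mathbb R[\theta,x]$ be the span of the values $S(t,\cdot,\cdot)$, $t\in I$. It is finite-dimensional and contains the values of $\partial_tS$.

Let $\ell$ be any linear functional on $\mathbb R[\theta,x]$ that vanishes on $W_S+\mathcal K[y]$. Then (13) gives

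$$
\sum\nolimits_jw_j(t)\,\ell(L_jS(t))\equiv0 .
$$

By roughness, each $\ell(L_jS(t))$ vanishes. Thus $L_jW_S\subset W_S+\mathcal K[y]$ for $j\le m$. Also, $L_kW_S\subset\mathcal K[y]$ for $k>m$. By (5), $W_S\subset\mathcal K$. Let $W'$ be the sum of the spaces $W_S$ over the basis. ∎

### S4. Proof of Lemma 3

Reverse time. This changes only the signs of the $L_k$, so it preserves $\mathcal K$. It also preserves roughness and the form (8). The trajectories now start at rest and have a free final state. By dominated convergence, an identity valid for continuous inputs is valid for bounded measurable ones.

A combination involves finitely many kernels, and there are countably many finite sets of kernels. So we fix one finite set and denote its span by $V$.

**Step 0: transcendence for a fixed parameter.** By Lemma 2, $y$ is transcendental over $\mathcal K$. Write $\mathcal K$ as an increasing union of finite-dimensional spaces $W^{(i)}$. If $W^{(i)}$ has rank $\rho_i$ over $\mathbb R(\theta)$, then $\sum_{\beta\le i}y^\beta W^{(i)}$ has rank $(i+1)\rho_i$. Outside a proper algebraic set, substitution of $\theta$ preserves both ranks. We exclude these sets for all $i$. Then $y$ is transcendental over $\mathcal K(\theta)$.

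Countably many further algebraic sets, depending only on the system, $w$ and the kernels, are excluded in Step 3. Fix any remaining $\theta$.

**Step 1: a relation of least degree is unaffected by initial loops.** Let $\mathcal P_i$ be the finite-dimensional space of formal combinations of integrals (8) of degree $i$. For $Q\in\mathcal P_i$, let $Q_a^t(r)$ be its value when $[0,t_e]$ is replaced by $[a,t]$. For $i\ge1$, separating the last integration gives

$$
Q_a^t(r)=\int_a^t\sum_{\alpha\ne0}r(s)^\alpha\,(Q_{\alpha,s})_a^s(r)\,ds, \tag{14}
$$

where $Q_{\alpha,s}\in\mathcal P_{i-|\alpha|}$ has coefficients that, as functions of $s$, lie in $V$.

Call $P\in\mathcal P_d$ a *relation at $a$* if $P_a^{t_e}$ is not the zero functional but vanishes on the records of all trajectories with $x(a)=0$. Records form a linear space, so the homogeneous parts of an identity are identities. Hence, if the lemma fails, a relation exists. Choose $P$ and $a\in[0,t_e)$ with the least possible degree $d\ge1$.

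A *loop* on $[a,s]$ is the record of a trajectory with $x(a)=x(s)=0$. Let $*$ denote concatenation. Define $\mathcal J_i(t)$ as the space of all $Q\in\mathcal P_i$ such that

$$
Q_a^t(\gamma*r)=Q_s^t(r) \tag{15}
$$

for all $s\in[a,t]$, all loops $\gamma$ on $[a,s]$, and *all* bounded signals $r$ on $[s,t]$.

We claim that $P\in\mathcal J_d(t_e)$. Split the integrals at $s$ (Chen's identity [14]). As a functional of $r$, the difference $P_a^{t_e}(\gamma*r)-P_s^{t_e}(r)$ is a combination of integrals of degree less than $d$. It vanishes when $r$ is a record starting from rest, since both $\gamma*r$ and $0*r$ are then such records. By minimality of $d$, each of its homogeneous parts is the zero functional. This proves the claim.

Extending $r$ by zero shows that $\mathcal J_i(t)$ is nonincreasing in $t$.

Call $s$ *regular* if all kernels are continuous at $s$. Let $Q\in\mathcal J_i(t)$, and let $s\in(a,t)$ be regular. Use (15) with a loop that ends no later than $s$, and with $r$ equal to an arbitrary constant after $s$. Take the right derivative at $s$ with respect to the upper limit, and compare powers of that constant. By (14),

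$$
Q_{\alpha,s}\in\mathcal J_{i-|\alpha|}(s). \tag{16}
$$

**Step 2: these functionals depend only on the state.** By Lemma 1b), for $s>a$ there is a minimum-energy trajectory from $0$ at time $a$ to $x$ at time $s$. It is linear in $x$. Let $S_Q(s,x)$ be the value of $Q_a^s$ on its record.

The function $S_Q$ is linear in $Q$ and is a form of degree $i$ in $x$. By the controllability Gramian formula, its coefficients are locally Lipschitz on $(a,t_e]$ and $C^1$ near regular points.

We claim that, for $Q\in\mathcal J_i(t)$ and every trajectory with $x(a)=0$,

$$
Q_a^s(r)=S_Q(s,x(s)),\qquad a<s\le t. \tag{17}
$$

This is clear for $i=0$. For $i\ge1$, induction and (16) show that the integrand in (14) is a function of the current time, state and input.

Take two trajectories that reach the same state at a time $s<t$. Complete them to loops on $[a,t]$ by a common tail. By (15), $Q_a^t$ vanishes on both loops. The tail contributes equally to the two integrals, so the two values of $Q_a^s$ agree. This proves (17) for $s<t$, and continuity gives $s=t$.

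Any state and any input value can occur at time $s$. So differentiating (17) gives, at regular $s\in(a,t)$, an identity in $(x,u)$:

$$
\partial_sS_Q+\sum_kv_kL_kS_Q=\sum_{\alpha\ne0}(u,y)^\alpha\,S_{Q_{\alpha,s}}(s,x). \tag{18}
$$

**Step 3: $S_Q(s,\cdot)\in\mathcal K(\theta)$ for $Q\in\mathcal J_i(t)$ and $a<s\le t$.** For each compact interval $I$ of regular points with rational endpoints, define spaces $V_i$ and $W_i\subset\mathcal K$ recursively. Put $V_0=W_0=\mathbb R$. Apply Lemma S in degree $i$ to the spaces

$$
{\rm span}(V\cdot V_{i-1})\qquad\text{and}\qquad\sum\nolimits_{\beta\le i}y^\beta W_{i-1},
$$

and put $V_i=V_{i-1}+V'$ and $W_i=W_{i-1}+W'$. This construction does not involve the value of $\theta$. Its sets $\Sigma$, over all $I$ and $i$, are the further sets announced in Step 0.

The spaces $\mathcal J_i(s)$, $i\le d$, are monotone and finite-dimensional, so they change only finitely often. Take $I\subset(a,t)$ such that they are constant near $I$, and denote their values there by $\mathcal J_i$. We show by induction that $S_Q\in V_i\otimes W_i(\theta)$ on $I$ for all $Q\in\mathcal J_i$.

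This holds for $i=0$. For $i\ge1$, (16) gives $Q_{\alpha,s}\in\mathcal J_{i-|\alpha|}$, and the coordinates of $Q_{\alpha,s}$ in a basis of that space lie in $V$. By the induction hypothesis, the terms of degree zero and one in $u$ in (18) form a system (13) with the two spaces displayed above. Lemma S completes the induction.

Such intervals cover all but finitely many points of $(a,t)$. The forms of degree $i$ in $\mathcal K(\theta)$ make up a finite-dimensional subspace, so the assertion follows by continuity.

**Step 4: if $Q\in\mathcal J_i(t)$ and $S_Q(t,\cdot)=0$, then $Q_a^t$ is the zero functional.** This is clear for $i=0$. Let $i\ge1$.

By Step 0, taking the constant term in $y$ is a well-defined linear map $\pi:\mathcal K(\theta)[y]\to\mathcal K(\theta)$. Put $u=0$ in (18) and apply $\pi$. By Step 3 and (16),

$$
\partial_sS_Q+\sum_{j=0}^mw_j\,\pi L_jS_Q=0 .
$$

The values of $S_Q$ lie in a finite-dimensional space, and $S_Q(t,\cdot)=0$. Gronwall's inequality gives $S_Q=0$ on $(a,t]$.

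The right side of (18) therefore vanishes. Since $u_1,\dots,u_{n_u},y$ are algebraically independent over $\mathcal K(\theta)$, every $S_{Q_{\alpha,s}}(s,\cdot)$ is zero. By (16) and induction, every $(Q_{\alpha,s})_a^s$ is the zero functional. By (14), so is $Q_a^t$.

Finally, $P\in\mathcal J_d(t_e)$, and $S_P(t_e,\cdot)=0$ because $P$ vanishes on records. Hence $P_a^{t_e}$ is the zero functional, which contradicts the choice of $P$. ∎

### S5. Proof of the Theorem

**Statement 1.** The true pair solves (10) if $\mathcal M(\theta,x_0)\ne0$. Let $(\theta',x_0')$ be any solution of (10) at a time $t>0$. Let $x',y'$ be its trajectory and output under the same $(w,u)$.

Put $\xi'=\Phi T(\theta',x_0')$. By (9) and (10), $\xi_2'=y\xi_1'$ on $[0,t]$. Hence both $\xi'$ and $T(\theta',x')$ solve

$$
\dot\xi=F(v,\xi_2/\xi_1)\,\xi
$$

while their first entries are nonzero, and they have the same initial value. By uniqueness, $y'=y$ on $[0,t]$ until $\mathcal M(\theta',x')$ first vanishes.

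If $(w,u)$ is rough, Lemma 1c) gives $(\theta',x_0')=(\theta,x_0)$. If $\mathcal M$ does not depend on $x$, then $y'=y$ on all of $[0,t]$, and the same conclusion holds for informative experiments and $t\ge t_e$. In either case $\hat\xi=T(\theta,x)$, which gives the assertions about $\hat x$.

The condition $\mathcal M(\theta,x_0)\ne0$ is open in $\mathcal E$. It is dense because $u\mapsto x_0$ is linear and onto when $w$ is rough. Lemma 1a) now gives a residual set.

**Statement 2.** First fix a rough $w$. Feed (2) with an arbitrary $r=(u,y)\in L^\infty$, and put $Z(r)=z(t_e)$.

The domain of $Z$ is open, and $Z$ is analytic there by the analytic implicit function theorem. Records can be scaled to zero, so they all lie in the connected component of the domain that contains $0$. Let $\rho$ be the maximal rank of $DZ$ on this component.

*Taylor terms.* Let $z^{(i)}(t)$ be the term of degree $i$ in $r$ in the expansion of $z(t)$, and put $Z_i=z^{(i)}(t_e)$. Give $z^{(i)}$ weight $i$. The vector $\zeta$ of all monomials of weight at most $d$ in $z^{(1)},\dots,z^{(d)}$ satisfies a linear equation [15]

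$$
\dot\zeta=M_0(t)\zeta+\sum_{0<|\alpha|\le d}r^\alpha M_\alpha(t)\zeta .
$$

Here $M_0$ preserves weight and $M_\alpha$ raises it by $|\alpha|$. The matrices are piecewise continuous and do not depend on $\theta$. Iterated variation of constants terminates after $d$ steps.

Thus every polynomial in the components of $Z_1,Z_2,\dots$ is a combination of integrals (8), with kernels from one countable set. Take $\theta$ outside the exceptional set of Lemma 3, and let $\mathcal B$ be the space of its records. Then *restriction to $\mathcal B$ is injective on the algebra generated by the components of the $Z_i$.*

*The rank of $Z$ on $\mathcal B$ is $\rho$.* Assume $\rho>0$, since otherwise there is nothing to prove. Some wedge product $\omega$ of $\rho$ components of $dZ$ is not identically zero. By analyticity, its Taylor series at $0$ has a nonzero homogeneous term $\omega_*$. This term is a sum of wedge products of differentials of components of $Z_1,\dots,Z_N$, for some $N$.

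Let $\mathcal A$ be the domain generated by these components. Choose a transcendence basis $p_1,\dots,p_k$ among them. Differentiating the minimal equations of the other components gives

$$
q\,\omega_*=\sum_{i_1<\dots<i_\rho}q_{i_1\dots i_\rho}\,dp_{i_1}\wedge\dots\wedge dp_{i_\rho},
$$

with all coefficients in $\mathcal A$ and $q\ne0$. Some coefficient on the right is therefore nonzero.

On $\mathcal B$ that coefficient stays nonzero, and $p_1,\dots,p_k$ stay algebraically independent. They are then independent on some finite-dimensional subspace of $\mathcal B$. Indeed, their ideals of relations on such subspaces are prime and decrease as the subspace grows, and chains of prime ideals have bounded length.

By the Jacobian criterion, $dp_1,\dots,dp_k$ are linearly independent at generic points of $\mathcal B$. Hence $\omega_*$, and so $\omega$, has nonzero restriction to $\mathcal B$. By analyticity, $Z|_{\mathcal B}$ has rank $\rho$ for a dense set of inputs.

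*Equal observer states.* Let $\Psi(\theta,w,u)=z(t_e)$ on $\mathcal E$. For fixed $w$, the map $\Psi$ factors through $Z$, so its rank in $(\theta,u)$ is at most $\rho$. We have thus shown that

$$
{\rm rank}\,\partial_u\Psi={\rm rank}\,\partial_{(\theta,u)}\Psi \tag{19}
$$

on a dense subset of $\mathcal E$. Both ranks are bounded and lower semicontinuous, so both are locally constant on an open dense set $\mathcal O$. Therefore (19) holds throughout $\mathcal O$.

Take a point of $\mathcal O$ and freeze $w$. Let $\psi$ be a maximal list of components of $\Psi$ for which $\partial_u\psi$ is onto. By (19) and the constant rank theorem, $\Psi$ is locally a function of $\psi$.

Smooth inputs are dense, so $\partial_u\psi$ is invertible on some finite-dimensional space of smooth inputs. The implicit function theorem gives $u'-u$ in this space such that $\psi(\theta',u')=\psi(\theta,u)$. The two experiments have the same $z(t_e)$ and the same measured signals afterwards. So they have the same $z(t)$ for all $t\ge t_e$.

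*Meagerness.* We use the Kuratowski–Ulam theorem [17, Theorem 8.41]: a Borel subset of a product of two second countable spaces is meager if its sections over a residual set are meager.

Let $\mathcal S$ be the Borel set of experiments in which $g(\hat\theta(t))\to g(\theta)$ along integer times. For fixed $w$, near a point of $\mathcal O$, complete $(\theta,\psi)$ to local coordinates $(\theta,\psi,\bar u)$. Fixing $(\psi,\bar u)$ fixes $\hat\theta(t)$ for $t>t_e$. The corresponding section of $\mathcal S$ thus lies in one level set of $g$, which is nowhere dense.

Hence $\mathcal S\cap\mathcal O$ has a meager section for each $w$. A second application of the same theorem shows that $\mathcal S$ is meager.

**Statement 3.** For a smooth observer, the Taylor terms $Z_i$ exist and have the same form. With $w$ fixed, apply the preceding rank argument to the polynomial map $(Z_1,\dots,Z_N)$ in place of $Z$. It gives $u'$ such that these $N$ terms agree on the two records. Records are linear in the input, so Taylor's formula gives the estimate.

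Since $\mathcal E$ is a Baire space, statements 1 and 2 imply the first sentence of the Theorem. ∎

### S6. Proof of the Proposition

**a)** If (6) holds, the entries of $\Gamma x$ lie in $\mathcal K$ by (5). So do $\mathcal M$, the entries of $\mathcal Mx={\rm adj}\{\Gamma^{\rm T}\Gamma\}\Gamma^{\rm T}\Gamma x$, and $\mathcal My$. As at the end of S2, this gives an overparameterization.

For the converse, put $\mathbb F=\mathbb R(\theta)$ and replace $\mathcal K$ by $\mathbb F\mathcal K$. Property (5) persists, since denominators can be cleared. Let $\mathcal K_d$ be the part of degree $d$ in $x$. Then $L_j\mathcal K_1\subset\mathcal K_1+\mathbb Fy$ for $j\le m$.

If $y\in\mathcal K_1$, Assumption 1 shows that $\mathcal K_1$ contains all linear forms. The degree-one part of a sufficiently large graded admissible subspace then gives (6).

It remains to show that $y\notin\mathcal K_1$ makes $y$ transcendental over $\mathcal K$. In this case (5), applied to $\mathbb Ry$, implies

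$$
L_jy\notin\mathcal K_1+\mathbb Fy\quad\text{for some }j\le m. \tag{20}
$$

*Case ${\rm rank}\,B=n$.* We prove $\mathcal K_d\subset\mathbb F[\mathcal K_1]$ by induction, which suffices. Use linear coordinates that include $y$ and a basis of $\mathcal K_1$.

Let $S\in\mathcal K_d$ with $d\ge2$. All first derivatives of $S$ lie in $\mathcal K[y]$ and have degree $d-1$, so they lie in $\mathbb F[\mathcal K_1,y]$. Hence so does $S$. This holds for all of $\mathcal K_d$, so also $L_jS\in\mathbb F[\mathcal K_1,y]$. The chain rule gives $(\partial S/\partial y)L_jy\in\mathbb F[\mathcal K_1,y]$. By (20), $\partial S/\partial y=0$.

*Case $n=2$.* Now (20) forces $\mathcal K_1=0$. We show that $\mathcal K=\mathbb F$. Otherwise, let $d\ge2$ be the least positive degree in $\mathcal K$. Let $W\ne0$ be the degree-$d$ part of a graded admissible subspace, and let $b$ be a nonzero column of $B$. Then

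$$
L_jW\subset W+\mathbb Fy^d\quad(j\le m),\qquad\partial_bW\subset\mathbb Fy^{d-1}. \tag{21}
$$

In coordinates $(y,\eta)$, let $c_j$ and $a_j$ be the coefficients of $\eta$ in $L_jy$ and $L_j\eta$. By (20), some $c_j$ is nonzero.

If $\partial_by=0$, each $S\in W$ has the form $\alpha y^{d-1}\eta+\beta y^d$. The coefficient of $y^{d-2}\eta^2$ in $L_jS$ is $(d-1)\alpha c_j$. By (21), $\alpha=0$.

If $\partial_by\ne0$, choose $\eta$ with $\partial_b\eta=0$. Then each $S\in W$ has the form $\alpha\eta^d+\beta y^d$. By (21), the finite-dimensional real space of the coefficients $\alpha$ is stable under multiplication by each $a_j$. If this space were nonzero, the $a_j$ would be algebraic over $\mathbb R$, hence constant. Then (5) would give $\eta\in\mathcal K_1$. So again $\alpha=0$.

Thus $W\subset\mathbb Fy^d$. This contradicts (21), since some $c_j\ne0$.

**b)** By the case $n=2$ above, overparameterizability is equivalent to $\mathcal K_1\ne0$. This means that (6) has a nonzero rational solution $\Gamma=[\gamma_1\ \gamma_2]$. The first column of (6) only defines $K_j$. The second reads

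$$
c_j\gamma_1+a_j\gamma_2=\Lambda_j\gamma_2,\qquad j=0,1.
$$

By Assumption 1, $(c_0,c_1)\ne0$. So a nonzero solution has $\gamma_2\ne0$, and $\gamma_1$ exists exactly when

$$
\sigma\gamma_2=(c_1\Lambda_0-c_0\Lambda_1)\gamma_2. \tag{22}
$$

Given (22), take $H=\det(\sigma I-c_1\Lambda_0+c_0\Lambda_1)$.

Conversely, let (7) hold with $H$ of degree $q$. Let $\gamma_2$ list all monomials of degree $q-1$ in $(\sigma,c_0,c_1)$. Each entry of $\sigma\gamma_2$ either contains a factor $c_j$ or equals $\sigma^q$. By (7), it is a real combination of entries of $c_0\gamma_2$ and $c_1\gamma_2$. This is (22).

**c)** Return to polynomial coefficients. We show that $\mathcal K=\mathbb R[\theta]$, which suffices by Lemma 2. Otherwise, let $d\ge1$ be the least positive degree in $\mathcal K$, and take $W\ne0$ as above. The first inclusion in (21) holds.

Choose linear coordinates that include $y$ and do not depend on $\theta_1$. Write each form of degree $d$ as $S=S^\circ+\beta y^d$, where $S^\circ$ has no term in $y^d$. Let $\nu$ be the largest degree in $\theta_1$ of $S^\circ$ over $S\in W$, with $\deg0=-\infty$.

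The operator $L_0$ does not involve $\theta_1$, and $(L_0y^d)^\circ\ne0$. So (21) with $j=0$ gives $\deg_{\theta_1}\beta\le\nu$ for every $S\in W$. In particular, $\nu$ is finite.

By Euler's identity, $L_1S=\bar L_1S-d\,\theta_1S$, where $\bar L_1$ does not involve $\theta_1$. If $S^\circ$ has degree $\nu$, then $(L_1S)^\circ$ has degree $\nu+1$. This contradicts (21). ∎
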